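\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathbf{A}}
\begin{document}

\title{The Computational Cost of Tracking Sample Path Causal Influence in Logistic Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample path causal measure of Schamberg and Coleman compares, at each time, the forecasts of one process made with and without the past of another. In a logistic autoregression with memory $d$, the exact filter for the second forecast has exponentially many states. We study how accurately the true measure can be tracked over $n$ samples in polynomial time. Consider a fixed number of binary processes with memory $d\le n^{1/4}$, known time-varying offsets, and unknown coefficients of bounded $\ell_p$ norm, where $1\le p<2$. With unlimited computation, the expected error per sample is $n^{-\Omega(1)}$. We give an online estimator with running time $dn^{1+o(1)}$ and error $(\log\log n)^{-\Omega(1)}$. It needs no mixing, sparsity or weak coupling. Under a subexponential Ring-LWE assumption, this doubly logarithmic rate is optimal, up to its exponent, among polynomial-time estimators. The lower bound uses two processes, coefficients of $\ell_1$ norm at most $18$, and periodic offsets of size $O(\log n)$. It holds even if the coefficients are known. Finally, under Ring-LWE, if the coefficients may be polynomially large then the directed information rate of a rapidly mixing pair without offsets has no polynomial-time constant-factor approximation.
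\end{abstract}

\section{Introduction}

Since the work of Granger \cite{granger}, the influence of a time series $Y$ on a time series $X$ has been measured by comparing two forecasts of $X$. The \emph{complete} forecast uses the past of $Y$, and the \emph{restricted} forecast does not. Directed information (DI) \cite{massey} and transfer entropy \cite{schreiber} average this comparison over all histories. Schamberg and Coleman \cite{sc18,sc20} proposed to evaluate it on the history that actually occurred, so that the moments of strong influence can be located. They estimate this sample path measure with two sequential predictors and call the cumulative error the causality regret. Their regret is taken against the best members of two reference classes, which must be assumed to describe both forecasts well.

The restricted forecast is the obstacle to such an assumption. Hiding $Y$ generally turns a finite-order model into one of infinite order, so fitting a finite-order restricted model introduces a bias \cite{stokes}. For linear Gaussian processes one can fit the complete model and compute the restricted model from it \cite{barnett}, and finite sample bounds for the DI rate are available \cite{zheng}. The lack of a counterpart for other Markov processes was pointed out in \cite{sc19}. The natural test case is the logistic autoregression. It is the model simulated in \cite{sc18}, and it belongs to the family of generalized linear models used to infer influence between spike trains \cite{quinn}. With memory $d$ it has $O(d)$ parameters, but its restricted forecast is a hidden Markov filter with at least $2^d$ states. The convergence rates known for context tree and plug-in estimators \cite{jiao,ks} assume that the restricted process is Markov. The general polynomial-time predictors for hidden Markov models \cite{sharan,hjw} are guaranteed to have vanishing error here only if $d=o(\log n)$.

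We show that fitting only the complete model does lead to a polynomial-time estimator of the true measure, and we identify the price. Suppose that the number of processes is fixed, $d\le n^{1/4}$, any offsets are known, and the coefficients are bounded in $\ell_p$ for some $1\le p<2$. Then expected causality regret $n^{1-\Omega(1)}$ is attainable with unlimited computation, and $n/(\log\log n)^{\Omega(1)}$ is attainable in polynomial time (Theorem~\ref{thm:upper}). Now assume that ring learning with errors (Ring-LWE) is subexponentially hard. If the norm bound is at least $18$ and time-varying offsets are allowed, the best polynomial-time regret is $n/(\log\log n)^{\Theta(1)}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}). If the coefficients may grow polynomially in $d$, Ring-LWE rules out even a constant-factor approximation to the DI rate of a stationary pair (Theorem~\ref{thm:rate}).

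Our estimator combines two ideas from approximate inference. Interactions of small Frobenius norm admit mean-field approximations \cite{bm,jkr}, and graphs of polynomial growth can be cut into small pieces \cite{jks}. We make both work online by letting the restricted predictor consult a low-entropy summary of $Y$. Earlier hardness results for hidden Markov prediction \cite{hjw} and for logistic generators \cite{dmm} conceal the parameters and the intermediate states from the learner. They do not apply to an estimator that sees both. We instead use the connection between entropy estimation and lattice problems, which Gheorghiu and Hoban \cite{gh} developed for shallow circuits. The main task is to carry it into two time-invariant filters with almost no loss in the information per sample.

\section{Sample Path Causal Influence in Logistic Models}

We observe $N\ge2$ binary processes $W_i=(W_i^1,\dots,W_i^N)$. Write $\phi_i\triangleq(1,W_{i-1},\dots,W_{i-d})\in\{0,1\}^{Nd+1}$ and $\sigma(x)\triangleq1/(1+e^{-x})$. Given the past, the coordinates of $W_i$ are independent, with
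\begin{equation}\label{model}
f_i^a\triangleq\mathbb P(W_i^a=1\mid\text{past})=\sigma\big(s_i^a+\langle\theta^a,\phi_i\rangle\big).
\end{equation}
The argument of $\sigma$ is the \emph{logit}. The \emph{offsets} $s_i^a$ are deterministic and known to the estimator. They represent an external drive and may all be zero. The samples before time $1$ have an arbitrary law, which we take to be identically zero in the lower bounds. Let $\LL_p(N,d,B)$ be the class of these processes with $\|\theta^a\|_p\le B$ for every $a$. Note that $\LL_1\subseteq\LL_p$ for $p\ge1$.

The target $X$ is the first coordinate. The source $Y$ is a fixed nonempty group of other coordinates, and the side information $Z$ consists of any that remain. Logarithms are natural, $h$ is the binary entropy, and a Bernoulli law is identified with its mean. Following \cite{sc18}, define
\begin{align*}
f_i^{(c)}&\triangleq\mathbb P(X_i=1\mid X^{i-1},Y^{i-1},Z^{i-1}),\\
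f_i^{(r)}&\triangleq\mathbb P(X_i=1\mid X^{i-1},Z^{i-1}),\\
C(i)&\triangleq\kl{f_i^{(c)}}{f_i^{(r)}}.
\end{align*}
The causally conditioned DI is $I_n\triangleq\sum_{i\le n}E[C(i)]$, and each of its terms is at most $\log2$. We measure the causality regret of an estimator $\hat C$ against the true measure:
\begin{equation*}
CR(n)\triangleq\sum_{i=1}^n|\hat C(i)-C(i)|.
\end{equation*}

\begin{example}\label{example}
Let $Y$ consist of independent fair bits, and let $X_i$ have logit $Y_{i-1}+Y_{i-d}$. The usual filter has $2^d$ states. However, the residue classes modulo $d-1$ form independent two-state problems. Now let the logit be $d^{-1}\sum_{j=1}^dY_{i-j}$. No such splitting is available, but the logit moves by at most $1/d$ per step. When $d$ is large, its whole trajectory can be described to fixed accuracy with very few bits per sample.
\end{example}

A general filter has both kinds of structure. It has a few large coefficients at arbitrary lags and many small ones.

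\section{Efficient Estimation of the Causal Measure}

We need four lemmas. The first converts errors in the two forecasts into an error in the measure, without a bound on their ratio. For $0<\gamma\le1/2$, let $[x]$ be the point of $[\gamma,1-\gamma]$ nearest to $x$.

\begin{lemma}\label{lem:plug}
Let $f,\hat f,\hat g$ be random variables in $[0,1]$, and let $g=E[f\mid\G]$ for a $\sigma$-field $\G$. Then
\begin{equation*}
E\big|\kl fg-\kl{\hat f}{[\hat g]}\big|\le3\gamma+\gamma^{-1}\big(E|g-\hat g|+2E|f-\hat f|^{1/2}\big).
\end{equation*}
\end{lemma}

\begin{proof}
Replacing $g$ by $[g]$ changes the divergence by at most
\begin{equation*}
f\Big|\log\frac g{[g]}\Big|+(1-f)\Big|\log\frac{1-g}{1-[g]}\Big|.
\end{equation*}
Conditioning on $\G$ replaces $f$ by $g$ in this expression. If $g<\gamma$, the result is at most $g\log(\gamma/g)-\log(1-\gamma)\le3\gamma$. The case $g>1-\gamma$ is symmetric. Next, $y\mapsto\kl fy$ is $\gamma^{-1}$-Lipschitz on $[\gamma,1-\gamma]$. Finally, for $y$ in this interval and $x=|f-\hat f|$,
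\begin{equation*}
|\kl fy-\kl{\hat f}y|\le h(x)+x\log(1/\gamma)\le2\sqrt x/\gamma,
\end{equation*}
where we used $|h(f)-h(\hat f)|\le h(x)\le2\sqrt x$.
\end{proof}

The restricted forecast is defined without $Y$, but the estimator is free to use $Y$ in computing it. The next lemma shows that this is harmless if little information is used. Consider a block of $m$ consecutive times that begins after time $d$, and relabel them $1,\dots,m$. Let $W$ denote the samples in the block and $V$ their $(X,Z)$ coordinates. Let $\F$ and $\G$ be the complete and restricted histories before the block.

\begin{lemma}\label{lem:summary}
Let $\xi$ be any function of $(\F,W)$. Let $Q$ be a strictly positive distribution on $\{0,1\}^{Nm}$ that is determined by $(\F,\xi)$, and put $\hat g_t=Q(X_t=1\mid V^{t-1})$. Then
\begin{equation*}
\sum_{t=1}^mE\big(f_t^{(r)}-\hat g_t\big)^2\le E\log\frac{\mathbb P(W\mid\F)}{Q(W)}+2H(\xi\mid\F)+Nd.
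\end{equation*}
\end{lemma}

\begin{proof}
Let $\bar g_t=\mathbb P(X_t=1\mid\F,\xi,V^{t-1})$. By the chain rule,
\begin{align}
\sum_tE\,\kl{\bar g_t}{f_t^{(r)}}&=\sum_tI(X_t;\F,\xi\mid\G,V^{t-1})\nonumber\\
&\le I(V;\F\mid\G)+H(\xi\mid\F)\nonumber\\
&\le Nd+H(\xi\mid\F),\label{first}
\end{align}
where \eqref{first} holds because the block depends on $\F$ only through its last $Nd$ bits. Similarly,
\begin{align}
\sum_tE\,\kl{\bar g_t}{\hat g_t}&\le E\,\kl{\mathbb P_{V\mid\F,\xi}}{Q_V}\le E\,\kl{\mathbb P_{W\mid\F,\xi}}{Q}\label{second}\\
&=E\log\frac{\mathbb P(W\mid\F)}{Q(W)}+H(\xi\mid\F),\label{third}
\end{align}
where \eqref{second} uses the chain rule and data processing, and \eqref{third} uses $\mathbb P(W\mid\F,\xi)=\mathbb P(W\mid\F)/\mathbb P(\xi\mid\F)$. By Pinsker's inequality,
\begin{equation*}
(f_t^{(r)}-\hat g_t)^2\le2(f_t^{(r)}-\bar g_t)^2+2(\bar g_t-\hat g_t)^2\le\kl{\bar g_t}{f_t^{(r)}}+\kl{\bar g_t}{\hat g_t}.
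\end{equation*}
Adding \eqref{first} and \eqref{third} proves the claim.
\end{proof}

We now construct a summary $\xi$ for the small coefficients, using the perceptron potential argument \cite{novikoff}. Let $0<\delta\le1/2$ and $w\in\{0,1\}^M$. Let $u_1,u_2,\ldots$ be at most $M$ fixed vectors with $\|u_j\|_2\le\delta^2$. Start from $v=0$ and process the vectors in order. While $|\langle u_j,w-v\rangle|>\delta$, perform the update
\begin{equation*}
v\leftarrow v+\delta^{-3}\,\mathrm{sign}\big(\langle u_j,w-v\rangle\big)\,u_j.
\end{equation*}
Then record $\xi_j=\langle u_j,v\rangle$ and advance to the next vector.

\begin{lemma}\label{lem:perceptron}
This procedure makes at most $\delta^2M$ updates, and $|\xi_j-\langle u_j,w\rangle|\le\delta$ for all $j$. As $w$ varies, the sequence $\xi$ takes at most $e^{3\delta M}$ values.
\end{lemma}

\begin{proof}
Initially $\|w-v\|_2^2\le M$. Each update lowers this quantity by at least $2\delta^{-3}\delta-\delta^{-6}\delta^4=\delta^{-2}$. This bounds the number of updates, and the accuracy follows from the stopping rule. The sequence $\xi$ is determined by the transcript of the run, a word in the symbols $+$, $-$ and ``advance.'' Give these symbols probabilities $\delta^2$, $\delta^2$ and $1-2\delta^2$. The transcripts form a prefix-free set, and each has probability at least
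\begin{equation*}
(\delta^2)^{\delta^2M}(1-2\delta^2)^M\ge e^{-\delta M}e^{-4\delta^2M}\ge e^{-3\delta M}.\qedhere
\end{equation*}
\end{proof}

For the large coefficients we use ball growing \cite{awerbuch}. It is effective because time shifts commute.

\begin{lemma}\label{lem:cells}
Let $\Lambda\subseteq\{1,\dots,d\}$ have at most $k$ elements, where $k\ge1$, and let $m\ge d/\delta$. In $O(km)$ operations one can partition $\{1,\dots,m\}$ into cells of size $\exp(O(k\log(k/\delta)))$ so that all but $2\delta m$ times are \emph{interior}. Here $t$ is interior if $t>d$ and $t-\ell$ lies in the cell of $t$ for every $\ell\in\Lambda$.
\end{lemma}

\begin{proof}
Join two times if their difference lies in $\Lambda$, and put $\eta=\delta/(k+1)$. In the graph induced on the unassigned times, grow balls $\mathcal B_r$ around any vertex. Stop at the first $r$ with $|\mathcal B_{r+1}|\le(1+\eta)|\mathcal B_r|$. Make $\mathcal B_r$ a cell, make each point of the shell $\mathcal B_{r+1}\setminus\mathcal B_r$ a cell of its own, and repeat. Every vertex that is explored is assigned, which gives the running time.

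A point of $\mathcal B_r$ differs from the center by an integer combination of the lags with coefficients in $[-r,r]$. Hence
\begin{equation*}
(1+\eta)^r\le|\mathcal B_r|\le(2r+1)^k.
\end{equation*}
This forces $r\le(4k/\eta)^2$ and bounds the cell size. The shells contain at most $\eta m$ points in total, and every edge between different cells has an endpoint in a shell. At most $d+(k+1)\eta m\le2\delta m$ times therefore fail to be interior.
\end{proof}

We can now describe the estimator. Given $N$, $d$, $1<p<2$, $B\ge1$ and $0<\epsilon\le1/2$, set
\begin{gather*}
\gamma=\frac\epsilon{12},\qquad\delta=\frac{\gamma^8}{11N},\qquad m=\Big\lceil\frac d\delta\Big\rceil,\qquad\tau=\Big(\frac{\delta^4}{B^p}\Big)^{1/(2-p)},\\
k=\big\lceil N(B/\tau)^p\big\rceil,\qquad J=\Big\lceil\frac{2B^2(Nd+1)^{2-2/p}}{(p-1)\delta^2}\Big\rceil.
\end{gather*}
Divide time into blocks of $m$ samples and epochs of $J$ blocks. In each block, proceed as follows.

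\emph{1) Fit.} For coordinate $a$, define the loss of a coefficient vector on a block as $1/m$ times its total self-information loss at times $d<t\le m$. This loss is convex, and its gradient has entries in $[-1,1]$. At the start of the block, choose $\hat\theta^a$ in the $\ell_p$ ball of radius $B$ by follow-the-regularized-leader. Use the gradients from the earlier blocks of the epoch and a regularizer proportional to $\|\theta\|_p^2$; the update has a closed form. If the gradients have $\ell_{p/(p-1)}$ norm at most $G$, the regret of this rule against any point of the ball over $J$ rounds is at most $BG\sqrt{2J/(p-1)}$ \cite[Sec.~2]{ss}. Here $G=(Nd+1)^{1-1/p}$, so the regret is at most $\delta J$.

\emph{2) Summarize.} Call a fitted lag coefficient \emph{large} if its magnitude exceeds $\tau$. For $t>d$, write
\begin{equation*}
s_t^a+\langle\hat\theta^a,\phi_t\rangle=\psi_t^a(W)+\langle u_t^a,W\rangle,
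\end{equation*}
where $\psi_t^a$ contains the offset, the intercept and the large coefficients. Then $\|u_t^a\|_2^2\le B^p\tau^{2-p}=\delta^4$. Apply Lemma~\ref{lem:perceptron} with $w=W$ and $M=Nm$, in order of increasing $t$, to obtain numbers $\xi_t^a$. Since $u_t^a$ is supported on times before $t$, the number $\xi_t^a$ is available before $W_t$ is observed.

\emph{3) Decouple.} The large coefficients occupy at most $k$ lags. Apply Lemma~\ref{lem:cells} to these lags. Treating $\xi$ as a fixed array, define a distribution $Q$ on blocks $w$ sequentially. Given the past, the coordinates of $w_t$ are independent. Coordinate $a$ has mean $\sigma(\psi_t^a(w)+\xi_t^a)$ if $t$ is interior, and $1/2$ otherwise. Let $\hat f_t^a$ be this mean evaluated at $w=W$.

\emph{4) Report.} Compute $\hat g_t=Q(X_t=1\mid V^{t-1})$ and output $\hat C(t)=\kl{\hat f_t^1}{[\hat g_t]}$.

\begin{theorem}\label{thm:upper}
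For each $1<p<2$ there is a constant $c$ such that the following holds with $K=(NB/\epsilon)^c$. Let the process belong to $\LL_p(N,d,B)$, except that its coefficients may change, within the same norm bound, at $\kappa$ unknown deterministic times. For every $n\ge(\kappa+1)Kd^{3-2/p}$, the online estimator above satisfies
\begin{equation*}
E[CR(n)]\le\epsilon n
\end{equation*}
and uses at most $n\,(Kd+e^{e^K})$ operations.
\end{theorem}

\begin{proof}
Consider a full epoch, other than the first, that contains no change. Each $\hat\theta^a$ is chosen before its block begins. Taking expectations in the regret bound therefore gives
\begin{equation}\label{fit}
\frac1J\sum_{\text{blocks}}\ \sum_{t>d,\,a}E\,\kl{f_t^a}{\sigma(s_t^a+\langle\hat\theta^a,\phi_t\rangle)}\le\delta Nm.
\end{equation}
Since $\hat f_t^a$ is a function of the samples before $t$,
\begin{equation}\label{excess}
\frac1J\sum_{\text{blocks}}E\log\frac{\mathbb P(W\mid\F)}{Q(W)}=\frac1J\sum_{\text{blocks}}\sum_{t,a}E\,\kl{f_t^a}{\hat f_t^a}\le4\delta Nm.
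\end{equation}
To see the inequality, note that the non-interior times contribute at most $2\delta Nm\log2$ per block. At interior times the logit is within $\delta$ of the one in \eqref{fit}, and $x\mapsto\kl f{\sigma(x)}$ is $1$-Lipschitz.

The vectors $u_t^a$ are determined by $\F$, so Lemma~\ref{lem:perceptron} gives $H(\xi\mid\F)\le3\delta Nm$. Also $Nd\le\delta Nm$. By Lemma~\ref{lem:summary} and \eqref{excess}, the average of $E(f_t^{(r)}-\hat g_t)^2$ over the epoch is at most $11\delta N=\gamma^8$. By Pinsker's inequality and \eqref{excess}, the same bound holds for $E(f_t^{(c)}-\hat f_t^1)^2$. Now $f_t^{(r)}$ is a conditional expectation of $f_t^{(c)}$. Lemma~\ref{lem:plug} and Jensen's inequality thus bound the expected error per sample by
\begin{equation*}
3\gamma+\gamma^{-1}(\gamma^4+2\gamma^2)\le\epsilon/2.
\end{equation*}

At most $\kappa+2$ epochs remain. In them we use $\hat C(i)\le\log(1/\gamma)$ and $E[C(i)]\le\log2$. They contribute at most $(\kappa+2)Jm\log(2/\gamma)$, which is below $\epsilon n/2$ when $c$ is large enough.

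Steps 1--3 cost $O(N^2d+k)$ operations per sample on average. Under $Q$ the cells are independent. Hence $\hat g_t$ is obtained by summing over the hidden values at times before $t$ in the cell of $t$, which uses only $\xi_{t'}^a$ with $t'\le t$. By Lemma~\ref{lem:cells}, this costs at most $e^{e^K}$ operations for large enough $c$.
\end{proof}

We have counted arithmetic, exponentials and logarithms as single operations. No high precision is hidden in this convention. Lemma~\ref{lem:summary} applies to whichever $Q$ is actually used. Rounding the gradients, coefficients and conditional means to $O(\log(Kd))$ fractional bits, with the means kept inside $(0,1)$, only changes the constant in \eqref{excess}.

\section{Hardness of Estimation}

The sample size in Theorem~\ref{thm:upper} is polynomial in $1/\epsilon$, whereas the running time is doubly exponential. We now show that the double exponential cannot be avoided under the following assumption. Let $\lambda$ range over powers of two, and let $R=\mathbb Z[x]/(x^\lambda+1)$.

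\begin{assumption}[Subexponential Ring-LWE]\label{ass:lwe}
For each fixed integer $\nu\ge10$ there are $\alpha>0$, moduli $q\in[\lambda^\nu,2\lambda^\nu]$, and distributions $\chi$ on elements of $R$ with coefficients in $[-\lambda,\lambda]$, with the following property. Draw $z$ and $a_j$ uniformly from $R/qR$ and $e_j$ from $\chi$, all independently. For large $\lambda$, no circuit of size $2^{\lambda^\alpha}$ distinguishes $(a_j,\,za_j+e_j\bmod q)_{j\le\nu^2}$ from uniform with advantage $1/\lambda$.
\end{assumption}

This is the decision problem of \cite{lpr} with a polynomial modulus and a constant number of samples. Theorem~\ref{thm:lower} uses only $\nu=10$. Theorem~\ref{thm:rate} uses only circuits of polynomial size.

A \emph{key} is a $\nu\times\nu^2$ matrix $\A$ over $R$ with coefficients in $\{0,\dots,q-1\}$. A \emph{random} key is uniform. A \emph{lossy} key has a uniform first row $a$, and its row $c\ge2$ is $z_ca+e_c\bmod q$, with independent secrets and errors as above. Replacing the rows one at a time shows that a test separating the two kinds of key with constant advantage contradicts Assumption~\ref{ass:lwe}.

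Let $U\in R^{\nu^2}$ have independent coefficients that are uniform on $\{0,\dots,\lambda-1\}$. We form $\A U$ in $R^\nu$, \emph{without} reducing modulo $q$. The next lemma adapts the lossy function argument of \cite{pw,gkpv}. Entropies are computed for a fixed key.

\begin{lemma}\label{lem:lossy}
For large $\lambda$, every lossy key has $H(\A U)\le6\nu\lambda\log\lambda$. A random key has $H(\A U)\ge\nu(\nu-2)\lambda\log\lambda$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
For a lossy key, the first entry $\langle a,U\rangle$ has coefficients of size $O(\lambda^{\nu+2})$. Entry $c\ge2$ is congruent to $z_c\langle a,U\rangle+\langle e_c,U\rangle$ modulo $q$. It is therefore determined by the first entry, by $\langle e_c,U\rangle$, and by its own coefficientwise quotient by $q$. The last two have coefficients of size $O(\lambda^3)$ and $O(\lambda^2)$. Counting values gives $H(\A U)\le(6\nu-3+o(1))\lambda\log\lambda$.

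Now let $w\in R$ be nonzero, with coefficients in $[-\lambda,\lambda]$. Since $R$ is a domain, multiplication by $w$ is nonsingular, and Hadamard's inequality gives $[R:wR]\le\lambda^{3\lambda/2}$. The product of $w$ with a uniform element of $R/qR$ is thus uniform on at least $(q/\lambda^{3/2})^\lambda$ residues. The rows of a random key are independent. For an independent copy $U'$ of $U$, it follows that
\begin{equation*}
E_\A\,\mathbb P(\A U=\A U'\mid\A)\le\lambda^{-\nu^2\lambda}+(\lambda^{3/2}/q)^{\nu\lambda}\le2\lambda^{-\nu(\nu-3/2)\lambda}.
\end{equation*}
Entropy is at least the negative logarithm of the collision probability, so Markov's inequality completes the proof.
\end{proof}

We next make $Y$ evaluate a circuit and make $X$ report the result. The filters must be the same at all times and must have bounded $\ell_1$ norm, so no single sample can be copied reliably. We use repetition in the manner of von Neumann \cite{vn}, with one amplifier shared by all gates. For the moment we allow the offset $-\infty$, which makes a sample \emph{silent}, that is, zero. A pair is \emph{without feedback} if the logit of $Y$ does not involve $X$. In that case $I_n=I(X^n;Y^n)$.

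\begin{lemma}\label{lem:embed}
Consider a Boolean circuit with fan-in two, size $\lambda(\log\lambda)^{O(1)}$ and depth $(\log\lambda)^{O(1)}$. Its inputs are constants and independent fair bits, and its output $\Phi$ has $O(\lambda\log\lambda)$ bits. In polynomial time one can construct a pair in $\LL_1(2,d,18)$ without feedback, whose offsets lie in $[-4,1]\cup\{-\infty\}$ and have period $T$, such that successive periods are iid and
\begin{equation*}
I_T=H(\Phi)+o(\lambda\log\lambda).
\end{equation*}
Both $d$ and $T$ are at most $\lambda(\log\lambda)^{O(1)}$, and neither depends on the values of the constants.
\end{lemma}

\begin{proof}
\emph{Step 1: few lags.} Rewrite the circuit as an array with $(\log\lambda)^{O(1)}$ rows of width $2^k\le\lambda(\log\lambda)^{O(1)}$. The first row holds the inputs. Each later entry is a constant, or the NOR of one or two entries of the preceding row whose binary addresses differ from its own in at most one place.

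To obtain this form, first make the circuit layered, with NOR gates and fan-out two. A value is copied by negating it twice. Any permutation of a row can be performed in $O(k)$ rounds of exchanges along hypercube edges \cite{benes}. Two permutations and one duplication step then bring the arguments of every gate in a layer to neighboring addresses.

List the entries row by row and repeat the list forever, with fresh fair bits each time. Every argument lies at one of the $2k+1$ lags
\begin{equation*}
\{\ell_1,\dots,\ell_{2k+1}\}=\{2^k\}\cup\{2^k\pm2^j:0\le j<k\}.
\end{equation*}

\emph{Step 2: one filter.} Give each entry a frame of $P=3(2k+1)$ slots. Slot $P$ is the \emph{value} slot and is always active. Slot $3j-2$ is \emph{relay} $j$, and it is active if the entry has an argument at lag $\ell_j$. All other slots are silent. Define a filter $w$ on slots by placing, for each $j$, weight $+2$ at lag $(\ell_j-1)P+3j-2$ and weight $-2$ at lag $P-3j+2$. Its total absolute weight is $\Omega=4(2k+1)$.

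Modulo $3$, value slots are $0$, relays and positively weighted lags are $1$, and negatively weighted lags are $2$. So the only active slots that a value slot sees are the active relays of its own frame, with weight $-2$. A relay sees active slots only through positive weights. Reducing modulo $P$ shows that relay $j$ sees just the value slot $\ell_j$ frames earlier.

Give relays the bias $b=-1$, NOR entries $b=1$, constants $b=\pm1$, and fair inputs $b=0$. An active slot other than a fair input sees at most two active slots. Its bias plus the weighted sum of their bits is an odd integer, which is positive exactly when its intended bit is $1$. No active slot sees an active slot of another period, so the periods will be iid.

\emph{Step 3: bounded norm.} Put $\rho=2\lceil\log^6\lambda\rceil+1$ and $J=2\lceil\log^9\lambda\rceil$. \emph{Stretch} $c$ consists of the times $2\rho c+1,\dots,2\rho c+\rho$, and $\bar y_c$ is the mean of $Y$ on it. Each slot receives $2J$ consecutive stretches. If the slot is active then so are the first $J$ of these; the first is its \emph{head} and the $J$th is its \emph{tail}. The process $Y$ is silent outside active stretches.

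Placing the coefficient $\beta/\rho$ on all lags $2\rho\ell+j$ with $|j|<\rho$ adds exactly $\beta\bar y_{c-\ell}$ to the logit throughout stretch $c$. It costs at most $2|\beta|$ in $\ell_1$ norm. Use $\beta=8$ at stretch lag $1$. For each slot lag $\ell$, use $\beta=w_\ell/\Omega$ at stretch lag $2J\ell-J+1$. The total norm is at most $18$. The lags of the second kind connect heads to tails, and from any other active stretch they point to silent ones.

Give a head the offset $b/\Omega$, and give the other active stretches the offset $-4$. Write $\mu=2\bar y-1$. Within a slot, a stretch with value $\mu$ is then followed by one whose value $\mu'$ is the mean of $\rho$ conditionally iid signs with expectation $\tanh2\mu$.

\emph{Step 4: reliability.} Let $\eta=\log^{-2}\lambda$. By Hoeffding's inequality, with probability $1-\lambda^{-\omega(1)}$ every stretch value in a period is within $\eta$ of its conditional mean. By concavity and $\tanh1.8>0.946$,
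\begin{equation}\label{gain}
\tanh2\mu-\eta\ge1.04\min(\mu,0.9)\qquad\text{for }\mu\ge1/(4\Omega),
\end{equation}
when $\lambda$ is large.

The slots of the fair inputs evolve independently and symmetrically. Since $\rho$ is odd, the signs of their tails are exactly iid fair bits. We take these as the inputs that define $\Phi$. While $|\mu|<0.9$ we have
\begin{equation*}
E[\mu'^2\mid\mu]=\tanh^22\mu+\frac{1-\tanh^22\mu}\rho\ge\mu^2+\frac1{10\rho}.
\end{equation*}
By optional stopping, the expected time to reach $|\mu|\ge0.9$ is at most $10\rho$ from every state. Repeated use of Markov's inequality shows that it is reached within $J/2$ stretches with probability $1-\lambda^{-\omega(1)}$. By \eqref{gain}, the value then keeps its sign and has magnitude at least $0.9$.

For any other active slot, suppose inductively that the tails it sees have the correct signs and $|\mu|\ge0.9$. The logit of its head then has the correct sign and magnitude at least $0.8/\Omega$. The head therefore has the correct sign and $|\mu|\ge1/(4\Omega)$. By \eqref{gain}, the magnitude reaches $0.9$ within $O(\log\Omega)$ stretches and stays there.

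On $[0.9,1]$, the map $\mu\mapsto\tanh2\mu$ contracts by a factor below $1/4$ and has a fixed point $\mu^*$. Thus, with probability $1-\lambda^{-\omega(1)}$, every tail is within $2\eta$ of $\pm\mu^*$, with the sign of its intended bit.

\emph{Step 5: readout.} Give $X$ the coefficient $1/\rho$ on lags $1,\dots,2\rho-1$ of $Y$. Its offset is $0$ at the $\lceil\log\lambda\rceil$ times following the tail of each output slot, and it is silent otherwise. At these times its logit equals $\bar y$ for that tail. Since $\Phi$ is a function of $Y^T$,
\begin{equation*}
I_T=H(\Phi)-H(\Phi\mid X^T)+I(X^T;Y^T\mid\Phi).
\end{equation*}
Each output bit can be decoded from its $\lceil\log\lambda\rceil$ samples with error probability $o(1)$. Fano's inequality gives $H(\Phi\mid X^T)=o(\lambda\log\lambda)$. For the last term, compare the law of $X^T$ given $Y^T$ with the product law whose active logits are $(1\pm\mu^*)/2$, as dictated by $\Phi$. Using $\kl{\sigma(x)}{\sigma(x')}\le(x-x')^2/8$, we obtain
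\begin{equation*}
I(X^T;Y^T\mid\Phi)\le O(\lambda\log^2\lambda)\big(\eta^2+\lambda^{-\omega(1)}\big)=o(\lambda\log\lambda).\qedhere
\end{equation*}
\end{proof}

The two lemmas together give the lower bound.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:lwe} there is an absolute constant $c_2$ with the following property. Take any randomized estimator with running time polynomial in $n$. It may read the whole sample, the offsets and the true coefficients. For all large $n$ there is a pair in $\LL_1(2,d,18)$ on which
\begin{equation*}
E[CR(n)]\ge\frac n{(\log\log n)^{c_2}}.
\end{equation*}
The pair has memory $d\le(\log n)^{O(1)}$, no feedback, and periodic offsets of size $O(\log n)$.
\end{theorem}

\begin{proof}
Take $\nu=10$, and let $\lambda$ be the least power of two with $\lambda^\alpha\ge\log^2n$. Then $\log\lambda=\Theta(\log\log n)$. By packing coefficients into integers, $\A U$ can be computed from a constant number of products of $O(\lambda\log\lambda)$-bit integers. Two $b$-bit integers can be multiplied by a circuit of size $O(b\log b\log\log b)$ and depth $O(\log b)$ \cite{sch}. Lemma~\ref{lem:embed} therefore applies with $\Phi=\A U$, the bits of the key being the constants. Put $\Delta=\lambda\log\lambda/T$. For an absolute $c_2$ and large $n$, we have $\Delta\ge(\log\log n)^{-c_2}$.

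Replace the offset $-\infty$ by $-\lceil4\log n\rceil$. This changes the law of $(X^n,Y^n)$ by $O(n^{-3})$ in total variation, and hence changes $I_n=I(X^n;Y^n)$ by $o(1)$. The last, incomplete period contributes at most $T$ to $I_n$. Thus
\begin{equation*}
I_n/n=H(\A U)/T+o(\Delta).
\end{equation*}
By Lemma~\ref{lem:lossy}, this is at most $61\Delta$ for lossy keys and at least $79\Delta$ for all but a vanishing fraction of random keys.

Suppose that, for infinitely many $n$, the estimator has $E[CR(n)]\le\Delta n$ for every key. At each time the possible logits of $X$ lie in an interval of length $2$, so $C(i)\le2$. We may therefore truncate $\hat C(i)$ to $[0,2]$. The mean of $n^{-1}\sum_i\hat C(i)$ is within $\Delta$ of $I_n/n$.

Given a key, simulate $n$ independent paths and average this statistic over them. With probability $1-o(1)$, the result is within $2\Delta$ of $I_n/n$. Comparing it with $70\Delta$ separates lossy keys from random keys. This test has circuits of size $n^{O(1)}=2^{o(\lambda^\alpha)}$, contrary to Assumption~\ref{ass:lwe}.
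\end{proof}

\begin{corollary}\label{cor:main}
Fix $N\ge2$, $B\ge18$ and $1\le p<2$. Consider the largest value of $E[CR(n)]$ over $\LL_p(N,\lfloor n^{1/4}\rfloor,B)$, with arbitrary known offsets. There are $c_0,c_1,c_2>0$ such that, for large $n$:
\begin{enumerate}
\item some online estimator makes it at most $n^{1-c_0}$;
\item some online polynomial-time estimator makes it at most $n/(\log\log n)^{c_1}$;
\item under Assumption~\ref{ass:lwe}, it is at least $n/(\log\log n)^{c_2}$ for every polynomial-time estimator.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first two parts we may assume $p>1$, and $d^{3-2/p}\le\sqrt n$. Apply Theorem~\ref{thm:upper} with $\epsilon$ chosen so that $K=\sqrt n$ and $K=\frac12\log\log n$, respectively. In the second case $e^{e^K}=n^{o(1)}$, so the running time is $dn^{1+o(1)}$. The third part follows from Theorem~\ref{thm:lower} after adding independent coordinates.
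\end{proof}

\section{Stationary Pairs with Large Coefficients}

Theorem~\ref{thm:lower} uses the offsets as a clock. If the coefficients may be large, the pair can keep its own time, and the hidden information can be a constant amount per sample. The difficulty then extends to the DI rate $\bar I\triangleq\lim_nI_n/n$. Mixing time refers to the Markov chain formed by the last $d$ samples.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:lwe}, for every $\Gamma\ge1$ there is $c_\Gamma>0$ with the following property. Consider pairs with no offsets, no feedback, mixing time $O(d)$, and integer coefficients of size $d^{O_\Gamma(1)}$. No randomized polynomial-time algorithm, given the coefficients of an arbitrary such pair, outputs a number in $[\bar I/\Gamma-c_\Gamma,\ \Gamma\bar I+c_\Gamma]$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Fix an integer $\nu>12\Gamma^2+2$ and a key $\A$. Put $r=\log_2\lambda$, $G=(\nu+3)r$, $L=\nu^2\lambda$ and $T=2G(2\nu+1)L$.

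\emph{Step 1: one episode.} We first describe a computation on slots $0,\dots,T-1$, grouped into frames of $2G$ slots that are numbered from $0$. Let $Y_0=1$. For $0\le l<\lambda$ and $1\le j\le\nu^2$, the first $r$ slots of frame $f'=\nu^2l+j$ carry fair bits. Read with the most significant bit first, they form a number $u_{f'}$, which we take as coefficient $l$ of $U_j$. All other slots of $Y$ are zero.

Multiplication by a fixed element of $R$ is a Toeplitz map. Hence there is one integer sequence $(A_g)$, with $|A_g|<q$, such that coefficient $l'$ of $(\A U)_c$ equals
\begin{equation*}
S_f=\sum_{f'}A_{f-f'}u_{f'},\qquad f=2cL+\nu^2l'.
\end{equation*}
Indeed, the lag $f-f'$ determines $c$, $l'-l$ and $j$. For large $\lambda$ we have $|S_f|<2^{G-1}$. Define $\zeta_{2Gg+j}=2^jA_g$ for $1\le j<2G$, and let all other $\zeta_t$ be zero. At the \emph{output slot} $t=2Gf+r+e$, where $0\le e<G$, this gives $\sum_{t'\ge1}\zeta_{t-t'}Y_{t'}=2^{e+1}S_f$. Let $X_t=1$ exactly when
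\begin{equation}\label{score}
\beta_t+\sum_{0\le t'\le t}\zeta_{t-t'}Y_{t'}-\sum_{j=1}^{G-1}2^{G+j}X_{t-j}>0.
\end{equation}
At output slots take $\beta_t=2^{G+e}-2^G+1-\zeta_t$. Elsewhere take $\beta_t=-M_1$ with $M_1=1+\sum_j|\zeta_j|$, which makes $X_t$ zero. At an output slot, \eqref{score} reads
\begin{equation*}
2^{e+1}(S_f+2^{G-1})-\sum_{j=1}^e2^{G+j}X_{t-j}\ge2^G.
\end{equation*}
This is the rule for the next binary digit of $S_f+2^{G-1}$. The slots of $X$ thus form a one-to-one encoding of $\A U$.

\emph{Step 2: removing the clock.} Let $d=6T$ and $b=\lceil\log d\rceil$. An episode will begin with a \emph{trigger}, a one in $Y$ preceded by $d$ zeros. Measured from the trigger, slot $t$ of $Y$ occurs at time $3t+1$, and slot $t$ of $X$ at time $3t+2$. Use the following coefficients, where $t<T$:
\begin{equation*}
\begin{array}{l|c|c}
&\text{logit of }Y&(\text{logit of }X)/d\\\hline
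\text{intercept}&-b&-M_1\\
Y\text{ at lag }3t>0&0&-M_2\\
Y\text{ at lag }3t+1&b+d\,\iota_t&\zeta_t\\
Y\text{ at lag }3t+2&-d^2&M_1+\beta_t\\
Y\text{ at lags }3T,\dots,d&-d^2&-M_2\\
X\text{ at lag }3j,\ 1\le j<G&0&-2^{G+j}
\end{array}
\end{equation*}
Here $\iota_t$ is $1$, $0$ or $-1$ according as slot $t$ of $Y$ is one, fair or zero. The even integer $M_2$ is twice the total magnitude of the other coefficients in its column. All coefficients have size $d^{O_\Gamma(1)}$, and the logit of $X$ is always an odd multiple of $d$.

Define an \emph{ideal} chain by rounding to $0$ or $1$ every probability whose logit has magnitude at least $d$. Its transitions differ from the true ones by at most $2e^{-d}$ in total variation. In the ideal chain, a one at a lag marked $-d^2$ or $-M_2$ silences the process concerned.

After a trigger, $Y$ is one at time $1$. This silences $Y$ at the later times that are $0$ modulo $3$, and the trigger silences it at those that are $2$. At time $3t+1$ its logit is $d\,\iota_t$, as intended. At time $3t+2$ the logit of $X$ is $d$ times the left side of \eqref{score}, and at other times it is negative. From time $3T$ on, the trigger and then the last one in $Y$ silence both processes, until $Y$ has been zero for $d$ steps. A new trigger then occurs with probability $\sigma(-b)\in[1/(4d),1/d]$ per step. The episodes are therefore iid. The gaps between triggers have variance $O(d^2)$ and a mean $\bar T\in[d,6d]$ that does not depend on the key.

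\emph{Step 3: mixing.} Start the ideal chain in any state. If $Y_t=1$ for some $1\le t\le d$, then $Y$ is zero on $[t+3T,t+d]$. The last one before time $t+3T$ extends this to a run of $d$ zeros. So in every case $Y$ has completed such a run by time $3d$. With probability at least $(1-1/d)^{4d}$, no trigger follows by time $4d$, and the state is then all zero. The true chain is thus in the zero state at time $4d$ with probability at least $1/100$, from every starting state. Its mixing time is $O(d)$.

\emph{Step 4: the rate.} Since the logit of $X$ has magnitude at least $d$, we have $0\le H(X^n)-I_n\le nh(e^{-d})$. Let $\bar H$ be the entropy rate of $X$. In the stationary chain, $n\bar H\le H(X^n)\le n\bar H+2d$, because the state has $2d$ bits. By Step 3, the chain started from zero can be coupled to the stationary one so that they differ at time $i$ with probability $O(e^{-\Omega(i/d)})$. This changes $H(X^n)$ by $O(d)$. Taking $n=d^3$, we conclude that $\bar I=H(X^n)/n+o(1)$ as $\lambda\to\infty$. Here $H(X^n)$ may be computed in the ideal chain started from zero.

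Triggers are more than $d$ apart, so their positions have entropy $O(d^2\log d)=o(n)$. Given these positions, $X^n$ determines the products $\A U$ of the completed episodes. It is in turn determined by the products of the episodes that have begun. By Chebyshev's inequality, both counts are $(1\pm d^{-1/2})n/\bar T$ with probability $1-o(1)$. The products are iid and have $O(d)$ bits each, so Fano's inequality gives
\begin{equation*}
\bar I=H(\A U)/\bar T+o(1).
\end{equation*}

Since $d=O_\Gamma(\lambda\log\lambda)$, the number $\Delta=\lambda\log\lambda/\bar T$ is at least a constant $c_\Gamma>0$. By Lemma~\ref{lem:lossy}, lossy keys have $\bar I\le6\nu\Delta+o(1)$, while almost all random keys have $\bar I\ge12\Gamma^2\nu\Delta-o(1)$. Comparing the output of the supposed algorithm with $9\Gamma\nu\Delta$ would separate them with constant advantage, contrary to Assumption~\ref{ass:lwe}.
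\end{proof}

\section{Discussion}

For a fixed number of processes with coefficients bounded in $\ell_p$, $p<2$, the infinite order of the restricted forecast is not a statistical obstacle. One fitted model gives the true sample path measure, in time-averaged error, from polynomially many samples, including across change points. The obstacle is computational. Vanishing error is possible in polynomial time, but under subexponential Ring-LWE its worst-case rate over the class of Corollary~\ref{cor:main} is a power of $1/\log\log n$. In the hard instances the log-ratio of the two true forecasts is at most $2$, so a boundedness condition of the kind used in \cite{sc18} does not remove the difficulty.

These are worst-case statements. The estimator is not practical as written, and the hard filters are artificial. The lower bounds show that a guarantee for a fast estimator must rest on more than the logistic form, a norm bound and knowledge of the coefficients. The exponents $c_1$ and $c_2$ do not match, and we have not shown that Theorem~\ref{thm:lower} holds with bounded or absent offsets. It also remains open whether vanishing error is possible in polynomial time for $p=2$, where the small coefficients can carry the entire norm and Lemma~\ref{lem:perceptron} no longer applies.

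\begin{thebibliography}{99}
\bibitem{granger} C. W. J. Granger, ``Investigating causal relations by econometric models and cross-spectral methods,'' \emph{Econometrica}, 1969.
\bibitem{massey} J. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. ISITA}, 1990.
\bibitem{schreiber} T. Schreiber, ``Measuring information transfer,'' \emph{Phys. Rev. Lett.}, 2000.
\bibitem{sc18} G. Schamberg and T. P. Coleman, ``A sample path measure of causal influence,'' in \emph{Proc. ISIT}, 2018, arXiv:1805.03333.
\bibitem{sc20} G. Schamberg and T. P. Coleman, ``Measuring sample path causal influences with relative entropy,'' \emph{IEEE Trans. Inf. Theory}, 2020, arXiv:1810.05250.
\bibitem{stokes} P. A. Stokes and P. L. Purdon, ``A study of problems encountered in Granger causality analysis from a neuroscience perspective,'' \emph{Proc. Natl. Acad. Sci.}, 2017.
\bibitem{barnett} L. Barnett and A. K. Seth, ``The MVGC multivariate Granger causality toolbox: A new approach to Granger-causal inference,'' \emph{J. Neurosci. Methods}, 2014.
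\bibitem{zheng} Y. Zheng and A. Lamperski, ``Non-asymptotic error bounds for causally conditioned directed information rates of Gaussian sequences,'' arXiv:2512.06238, 2025.
\bibitem{sc19} G. Schamberg and T. P. Coleman, ``On the bias of directed information estimators,'' in \emph{Proc. ISIT}, 2019, arXiv:1902.00580.
\bibitem{quinn} C. J. Quinn, T. P. Coleman, N. Kiyavash, and N. G. Hatsopoulos, ``Estimating the directed information to infer causal relationships in ensemble neural spike train recordings,'' \emph{J. Comput. Neurosci.}, 2011.
\bibitem{jiao} J. Jiao, H. H. Permuter, L. Zhao, Y.-H. Kim, and T. Weissman, ``Universal estimation of directed information,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{ks} I. Kontoyiannis and M. Skoularidou, ``Estimating the directed information and testing for causality,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{sharan} V. Sharan, S. Kakade, P. Liang, and G. Valiant, ``Prediction with a short memory,'' in \emph{Proc. STOC}, 2018.
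\bibitem{hjw} Y. Han, T. Jiang, and Y. Wu, ``Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes,'' arXiv:2404.15454, 2024.
\bibitem{bm} A. Basak and S. Mukherjee, ``Universality of the mean-field for the Potts model,'' \emph{Probab. Theory Relat. Fields}, 2017.
\bibitem{jkr} V. Jain, F. Koehler, and A. Risteski, ``Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective,'' arXiv:1808.07226, 2018.
\bibitem{jks} K. Jung, P. Kohli, and D. Shah, ``Local rules for global MAP: When do they work?'' in \emph{Proc. NIPS}, 2009.
\bibitem{dmm} I. Doron-Arad, I. Mehalel, and E. Mossel, ``Stochastic autoregressive learning,'' arXiv:2608.07224, 2026.
\bibitem{gh} A. Gheorghiu and M. J. Hoban, ``Estimating the entropy of shallow circuit outputs is hard,'' arXiv:2002.12814, 2020.
\bibitem{novikoff} A. B. J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Math. Theory of Automata}, 1962.
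\bibitem{awerbuch} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, 1985.
\bibitem{ss} S. Shalev-Shwartz, ``Online learning and online convex optimization,'' \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{lpr} V. Lyubashevsky, C. Peikert, and O. Regev, ``On ideal lattices and learning with errors over rings,'' \emph{J. ACM}, 2013.
\bibitem{pw} C. Peikert and B. Waters, ``Lossy trapdoor functions and their applications,'' in \emph{Proc. STOC}, 2008.
\bibitem{gkpv} S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan, ``Robustness of the learning with errors assumption,'' in \emph{Proc. ICS}, 2010.
\bibitem{vn} J. von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}, 1956.
\bibitem{benes} V. E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
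\bibitem{sch} A. Sch\"onhage and V. Strassen, ``Schnelle Multiplikation gro\ss er Zahlen,'' \emph{Computing}, 1971.
\end{thebibliography}

\end{document}
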